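\documentclass[11pt,oneside]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\res}{\operatorname{res}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\rul}[1]{\langle #1\rangle}
\newcommand{\arr}[1]{\xrightarrow{\,#1\,}}

\begin{document}

\title[Metric-Constrained LPs as Clustering Relaxations]{Every Metric-Constrained Linear Program Is a Correlation Clustering Relaxation of Nearly the Same Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Veldt, Gleich, Wirth and Saunderson showed that the linear programming relaxation of correlation clustering is a special case of $\ell_1$ metric nearness. We prove a converse that covers all metric-constrained linear programs. A program over the metrics on $n$ points, whose objective and side constraints take $S\ge n^2$ bits, reduces in nearly linear time to the correlation clustering relaxation on $O(\sqrt S\log S)$ nodes with polynomially bounded weights. The number of nodes is optimal up to the logarithm. Thus metric nearness with polynomially bounded data needs only $\tilde O(n)$ nodes, and an arbitrary linear program of size $S$ needs only $\tilde O(\sqrt S)$. A second reduction shows that three negative edges already make the relaxation as hard as general linear programming. Finally, we show that the worst-case ratio of the quadratic regularization used by projection methods is exactly $1+1/(2\gamma)$, and that exact recovery can require $\gamma=2^{\Omega(N^2/\log^2N)}$ on $N$ nodes, which is nearly tight.
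\end{abstract}

\maketitle

\section{Introduction}
Many tasks in clustering and data analysis ask for distances $x_{ij}$ between $n$ objects that minimize a linear cost and obey the inequalities $x_{ij}\le x_{ik}+x_{jk}$. Examples are $\ell_1$ metric nearness~\cite{bdst} and the standard relaxations of correlation clustering~\cite{bbc,cgw}, sparsest cut, cluster deletion and maximum cut. Veldt, Gleich, Wirth and Saunderson~\cite{vgws} treated these \emph{metric-constrained} linear programs together. Their approach rests on an equivalence theorem: the correlation clustering relaxation is the case of $\ell_1$ metric nearness in which every dissimilarity is $0$ or $1$.

That theorem transfers algorithms in one direction only. It leaves open whether the clustering relaxation, which has binary dissimilarities and no side constraints, is easier than the rest of the family. The cost of a solver here is governed by the number of nodes, so a useful converse must keep that number small.

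We prove such a converse (Theorem~\ref{thm:main}). Let $S$ be $n^2$ plus the bit size of the objective and side constraints; the $\Theta(n^3)$ triangle inequalities are not counted. Then the program reduces to the correlation clustering relaxation on $O(\sqrt S\log S)$ nodes. In particular, the relaxation is equivalent to the whole of $\ell_1$ metric nearness, with a polylogarithmic increase in the number of nodes when the data are polynomially bounded. The construction keeps its variables in pairs of nodes, so that each node takes part in many arithmetic operations at once.

We then show that three negative edges suffice to express any linear program (Theorem~\ref{thm:three}), whereas with two the relaxation has an integral optimum. The same proof applies to undirected three-commodity flow. Lastly we turn to the quadratic regularization of~\cite{vgws}. We replace its guarantee $1+1/\gamma$ by the exact value $1+1/(2\gamma)$, and we nearly determine how large $\gamma$ must be before there is no loss at all (Theorems~\ref{thm:ratio} and~\ref{thm:threshold}).

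\section{Background and Related Work}
Three lines of research bear on these results.

\subsection{Solvers for Metric Constraints}
The projection method of~\cite{vgws} extends the triangle-fixing algorithms for metric nearness~\cite{bdst}. Later work gave parallel~\cite{rvg}, active-set~\cite{sg} and constraint-generation~\cite{tjw} solvers. We know of no earlier reduction from general metric nearness to the clustering relaxation that nearly preserves the number of nodes.

\subsection{Problems as Hard as Linear Programming}
Itai~\cite{itai} reduced linear programming to \emph{directed} two-commodity flow, and Ding, Kyng and Zhang~\cite{dkz} made the reduction run in nearly linear time. De Loera and Onn~\cite{do} represented every rational polytope as a three-way transportation polytope. Pr\r{u}\v{s}a and Werner~\cite{pw1,pw2} gave linear or nearly linear reductions to relaxations of min-sum labeling, set cover and other problems. These are the closest earlier results. Our first step, a reduction to three-term equations, is a variant of theirs.

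The nearly linear reductions above spend a new gadget on each nonzero coefficient. Applied to metric nearness they produce instances of size $\Omega(n^3)$. Ding et al.\ point out that their reduction turns dense programs into sparse graphs, and ask for one that preserves the shape of the program. Theorem~\ref{thm:main} produces dense instances, although for a different target problem. For undirected flows, two commodities reduce to one by a theorem of Hu~\cite{hu}, and Lomonosov~\cite{lom} showed that three can require unbounded denominators.

\subsection{Quadratic Regularization}
Mangasarian~\cite{man} showed that a sufficiently weak quadratic penalty selects an optimal solution of a linear program. Gonz\'alez-Sanz and Nutz~\cite{gn} gave a formula for the threshold over a general polytope, together with error bounds. The upper bounds in Section~\ref{sec:reg} are short specializations of their Lemma~2.2 and Corollary~2.6. Our contribution there is the pair of lower bounds for correlation clustering.

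\section{Metric-Constrained LPs and Correlation Clustering}
Let $M_n$ be the set of $x\in[0,1]^{\binom n2}$ that satisfy all triangle inequalities. We write $x_{uv}$ or $x(u,v)$ for an entry, put $x(u,u)=0$, and allow distinct points of a metric to be at distance zero. The notation $\tilde O$ hides polylogarithmic factors. All constructions are deterministic.

\subsection{Correlation Clustering}
Given weights $w^+_{uv},w^-_{uv}\ge0$ on the pairs of $N$ nodes, the relaxation is
\begin{equation}\label{eq:cc}
\min_{X\in M_N}\ \cost(X)=\sum_{u<v}w^+_{uv}X_{uv}+w^-_{uv}(1-X_{uv}).
\end{equation}
Up to an additive constant, every affine function on $M_N$ has this form: positive coefficients become weights $w^+$, and negative ones become weights $w^-$. We call an instance \emph{complete} if every pair has exactly one nonzero weight. This is the setting of the projection method in~\cite{vgws}.

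\subsection{The General Reduction}
A \emph{metric-constrained LP} is a program
\begin{equation}\label{eq:mlp}
\begin{array}{ll}
\text{minimize}&\vc^T\xi\\
\text{subject to}&\mA\xi\le\vb\\
&\xi=(x,z)\in M_n\times[0,1]^r
\end{array}
\end{equation}
with integer data, at least one variable, and no zero rows in $\mA$. Its \emph{size} $S$ is $n^2+r$ plus the total number of binary digits of the nonzero entries of $\mA$, $\vb$ and $\vc$. We assume $S\ge2$, and we allow $n=0$.

\begin{theorem}\label{thm:main}
Given a feasible program~\eqref{eq:mlp} of size $S$, one can construct in time $\tilde O(S)$ a complete correlation clustering instance on
\[N=O(\sqrt S\log S)\]
nodes, with integer weights at most $S^{O(1)}$, and an affine map that sends the set of optimal solutions of~\eqref{eq:cc} onto the set of optimal solutions of~\eqref{eq:mlp}. Each coordinate of the map depends on a single distance.
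\end{theorem}

The bound on $N$ is optimal up to the logarithm. With $\vc=0$ and no side constraints, the optimal set of~\eqref{eq:mlp} has dimension $\Omega(S)$, which forces $\binom N2=\Omega(S)$.

The proof passes through an intermediate problem. An \emph{addition system} on a set $V$ of $n$ points has a vector $y$ of variables. Among them are a variable $y_1$ and a \emph{distance variable} $y_{uv}$ for each pair in $V$. The system consists of the equation $y_1=1$ and a list of \emph{additions} $y_i+y_j=y_k$. Indices may repeat, and every variable occurs in some addition. A vector $y$ is \emph{admissible} if $y\ge0$ and its distance variables satisfy the triangle inequalities. Let $\res(y)$ be the sum of the absolute residuals of all the equations. A \emph{solution} is an admissible $y$ with $\res(y)=0$. The system is \emph{bounded} if all coordinates of all solutions are at most $1$.

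\begin{lemma}\label{lem:add}
From~\eqref{eq:mlp} one can construct in time $\tilde O(S)$ a bounded addition system with $O(S)$ additions. Its variables include the coordinates of $\xi$, with $x$ as the distance variables, and a variable $\tau$. Moreover:
\begin{enumerate}
\item[(a)] The map $y\mapsto\xi$ is a bijection from the solutions to the feasible set of~\eqref{eq:mlp}.
\item[(b)] On solutions, $\tau=\kappa\,\vc^T\xi+\kappa'$ for constants $\kappa>0$ and $\kappa'$.
\item[(c)] If solutions exist and $\tau^*$ is the least value of $\tau$ among them, then every admissible $y$ satisfies $\tau\ge\tau^*-\res(y)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:core}
There is an absolute integer constant $C$ with the following property. Take a bounded addition system on $n$ points with at most $E$ additions, where $E\ge\max\{n^2,2\}$. In time $\tilde O(E)$ one can construct a number $N=O(\sqrt E\log E)$, an affine function $g$ on $M_N$, a power of two $\delta\in[E^{-C},1]$, and a map $X\mapsto y(X)$ such that:
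\begin{enumerate}
\item[(a)] The coefficient in $g$ of every distance is a nonzero integer of absolute value $O(N)$. Every coordinate of $y(X)$ is $X_e/\delta$ or $(1-X_e)/\delta$ for some pair $e$.
\item[(b)] For all $X\in M_N$, the vector $y(X)$ is admissible and $\res(y(X))\le E^Cg(X)$. In particular $g(X)\ge0$.
\item[(c)] Every solution equals $y(X)$ for some $X\in M_N$ with $g(X)=0$.
\end{enumerate}
\end{lemma}

Lemma~\ref{lem:add} uses standard ideas and is proved in Appendix~\ref{app}. Lemma~\ref{lem:core} is the main step and is proved in Section~\ref{sec:core}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply the two lemmas in turn, with $E=O(S)$. Write $\tau(X)$ for the coordinate $\tau$ of $y(X)$, and take the instance whose objective is, up to a constant,
\begin{equation}\label{eq:phi}
\Phi(X)=(E^C+1/\delta)\,g(X)+\tau(X).
\end{equation}
Its coefficients are nonzero integers of absolute value $S^{O(1)}$. For $X\in M_N$,
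\[\Phi(X)\ge g(X)/\delta+\res(y(X))+\tau(X)\ge g(X)/\delta+\tau^*.\]
Each optimal $\xi$ extends to a solution with $\tau=\tau^*$. By Lemma~\ref{lem:core}(c) it comes from an $X$ with $\Phi(X)=\tau^*$. Hence $\min\Phi=\tau^*$. Conversely, a minimizer $X$ has $g(X)=0$ and $\tau(X)=\tau^*$. So $y(X)$ is a solution, and its part $\xi$ is optimal for~\eqref{eq:mlp}.
\end{proof}

\subsection{Metric Nearness}\label{sec:mn}
The $\ell_1$ metric nearness problem minimizes $D(x)=\sum_{i<j}w_{ij}|x_{ij}-d_{ij}|$ over all metrics $x$. Scale the data so that $d_{ij}\in[0,1]$. Suppose that all $w_{ij}$ and $2^Ld_{ij}$ are integers in $[0,2^L]$, where $L\ge1$ and $w\neq0$. Truncating a metric at $1$ does not increase $D$. So the problem is to minimize $\sum w_{ij}z_{ij}$ over $x\in M_n$ and $z_{ij}\in[0,1]$, subject to
\begin{equation}\label{eq:mnrows}
\pm2^L(x_{ij}-d_{ij})\le2^Lz_{ij}.
\end{equation}
This program has size $O(n^2L)$. We obtain the converse of~\cite[Theorem~1]{vgws}, in a form that also tolerates inexact solutions.

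\begin{corollary}\label{cor:mn}
In time $\tilde O(n^2L)$, such an instance reduces to a complete correlation clustering instance on $O(n\sqrt L\log(nL))$ nodes with integer weights at most $(nL)^{O(1)}$. From any $X\in M_N$ whose cost is within an additive $\varepsilon\ge0$ of optimal, one reads off a metric $x$ with
\[D(x)\le\min D+O\Big(\varepsilon\sum_{i<j}w_{ij}\Big).\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:mn} in the appendix, we can arrange that $\kappa=\Theta(1/\sum w_{ij})$, that $\kappa'=0$, and that $\tau\ge\kappa D(x)-\res(y)$ for every admissible $y$. Let $x$ consist of the distance variables of $y(X)$. Then~\eqref{eq:phi} gives $\kappa D(x)\le\Phi(X)\le\kappa\min D+\varepsilon$.
\end{proof}

\subsection{Other Linear Programs}\label{sec:other}
The sparsest cut, cluster deletion and maximum cut relaxations listed in~\cite{vgws} all have size $O(n^2)$, so each reduces to~\eqref{eq:cc} on $O(n\log n)$ nodes. For sparsest cut, the constraint $\sum x_{ij}=n$ and the triangle inequalities give $x_{ij}\le n/(n-1)\le2$, so we halve the variables. For cluster deletion we require $x_{ij}\ge1$ on non-edges. For maximum cut we use the antipodal extension~\cite{dl}: add points $\bar 1,\dots,\bar n$ with $x(i,\bar\jmath)=1-x(i,j)$ and $x(\bar\imath,\bar\jmath)=x(i,j)$. The triangle inequalities on these $2n$ points amount to the original ones together with $x_{ij}+x_{ik}+x_{jk}\le2$.

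An arbitrary linear program of size $S$ with a finite optimum is covered by the case $n=0$. Write it with nonnegative variables. By Cramer's rule and Hadamard's inequality, it has an optimal solution with coordinates at most $2^B$, where $B=O(S)$. Divide the variables by $2^B$, and multiply $\vb$ by a new variable $z_0$ constrained by $2^Bz_0=1$. The result has the form~\eqref{eq:mlp} and size $O(S)$. For example, a dense $d\times d$ program with polynomially bounded entries needs only $\tilde O(d)$ nodes.

\section{Encoding Additions with Triangle Inequalities}\label{sec:core}
This section proves Lemma~\ref{lem:core}. We first store all the additions in one metric on $O(\sqrt E)$ points. We then use a table to make different occurrences of a variable agree. Finally we express the table through tight inequalities of $M_N$.

\subsection{Storing the Additions}
Let $k=\lceil\sqrt E\rceil$. Repeat additions until there are exactly $k^2$, which can only increase $\res$. Write them as
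\[\alpha_{ij}+\beta_{ij}=\zeta_{ij}\qquad(1\le i,j\le k),\]
where each symbol names a variable of the system. Let $U$ consist of $V$, new points $p_1,\dots,p_k$, $q_1,\dots,q_k$, $\mu_1,\dots,\mu_{2k}$, and enough dummy points to make $K=|U|=O(k)$ a power of two. With $H=8k^2$, define symmetric integer \emph{offsets}
\[\omega(p_i,\mu_l)=H+(l-2i)^2,\quad\omega(\mu_l,q_j)=H+(l-2j)^2,\quad\omega(p_i,q_j)=2H+2(i-j)^2.\]
Put $\omega=0$ on the diagonal and on pairs inside $V$, and $\omega=3H/2$ on all other pairs. Then
\begin{equation}\label{eq:square}
\omega(p_i,\mu_l)+\omega(\mu_l,q_j)-\omega(p_i,q_j)=2(l-i-j)^2.
\end{equation}
Spreading a square over the sides of a triangle in this way is a familiar device in fine-grained reductions; see for example~\cite{alw}.

\emph{Label} each pair $uv$ in $V$ by $y_{uv}$. Label $p_i\mu_{i+j}$, $\mu_{i+j}q_j$ and $p_iq_j$ by $\alpha_{ij}$, $\beta_{ij}$ and $\zeta_{ij}$ respectively. No pair is labeled twice, and every variable labels some pair. For a solution $y$, let $\rho_y(u,v)$ be $\omega(u,v)$ plus the value of the label of $uv$, if there is one.

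\begin{lemma}\label{lem:rho}
For every solution $y$, the function $\rho_y$ is a metric on $U$ with values at most $5H/2$, and $\rho_y(p_i,q_j)=\rho_y(p_i,\mu_{i+j})+\rho_y(\mu_{i+j},q_j)$.
\end{lemma}

\begin{proof}
The equality follows from~\eqref{eq:square}. Labels have values in $[0,1]$. Hence the pairs $p_iq_j$ have length in $[2H,5H/2]$, and all other pairs not inside $V$ have length in $[H,3H/2]$.

Triangles inside $V$ satisfy the inequalities because $y$ is admissible. A triangle with exactly two points in $V$ has two sides equal to $3H/2$ and one at most $1$. In any other triangle all sides are at least $H$, so a violated inequality must have some $p_iq_j$ as its long side. If the third point is not a $\mu_l$, the other two sides sum to at least $3H$. If it is $\mu_l$ with $l\ne i+j$, then~\eqref{eq:square} leaves slack at least $2-1>0$.
\end{proof}

Let $\delta$ be the largest power of two with $3H\delta\le1/4$.

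\subsection{Routing Copies of a Variable}
We use two classical facts~\cite{benes,leighton}.

First, there is a graph with $O(K\log K)$ vertices and edges, the \emph{Bene\v{s} network}, that has disjoint sets of $K$ inputs and $K$ outputs with the following property. Every bijection from inputs to outputs is realized by $K$ vertex-disjoint paths, which can be found in time $\tilde O(K)$.

Second, every permutation $\pi$ of $U\times U$ factors as $\pi_3\pi_2\pi_1$, where $\pi_1$ and $\pi_3$ preserve the first coordinate and $\pi_2$ preserves the second. To see this, form a $K$-regular bipartite multigraph with an edge from the first coordinate of $e$ to that of $\pi(e)$ for each $e\in U\times U$. Color its edges properly with the elements of $U$, and let $\pi_1$ replace the second coordinate of $e$ by its color. Since $K$ is a power of two, repeated splitting along Euler tours finds the coloring in time $\tilde O(K^2)$.

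We now define a set $\mathcal R$ of rows and a set $\mathcal C$ of columns. Each is the vertex set of a multigraph whose edges we call \emph{links}. A link $(b,\tilde b,\sigma)$ has two ends and a \emph{shift} $\sigma\in[0,1/4]$. Let $\ell$ be least with $2^\ell>3H$.
\begin{itemize}
\item The columns include copies $U_0=U,U_1,\dots,U_\ell$ of $U$, where $v_t\in U_t$ denotes the copy of $v$. For $1\le t\le\ell$ there are links $(v_{t-1},v_t,0)$ and $(v_{t-1},v_t,\delta2^{t-1})$. We attach a Bene\v{s} network with inputs $U_\ell$ and outputs $U_{\rm out}$.
\item The rows form a second Bene\v{s} network, with inputs $U'=\{u':u\in U\}$ and outputs $U'_{\rm out}$.
\end{itemize}
Both output sets are indexed by $U$, and links in the networks have shift $0$. There are $O(K\log K)$ rows, columns and links. No link has both ends in $U$.

A \emph{table} is a function $f:\mathcal R\times\mathcal C\to\mathbb R$. A \emph{table equation} has the form $f(a,b)=f(a,\tilde b)+\sigma$ for a row $a$ and a column link $(b,\tilde b,\sigma)$, or the same form with rows and columns exchanged.

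\begin{lemma}\label{lem:table}
In time $\tilde O(K^2)$ one can select $O(K^2\log K)$ table equations, none of which uses a row link in a column of $U$, such that:
\begin{enumerate}
\item[(a)] Each of the following is a signed sum of distinct selected equations:
\begin{align*}
f(u',v_\ell)&=f(u',v)-\delta\,\omega(u,v)&&\text{for }u,v\in U,\\
f(u',v_\ell)&=f(\tilde u',\tilde v_\ell)&&\text{if $uv$ and $\tilde u\tilde v$ have the same label.}
\end{align*}
\item[(b)] For each solution $y$, some table with entries in $[0,1/4]$ satisfies the selected equations, has $f(u',v)=\delta\rho_y(u,v)$ for $u,v\in U$, and vanishes on $(\mathcal R\setminus U')\times U$.
\end{enumerate}
\end{lemma}

\begin{proof}
In row $u'$, select one of the two links from $v_{t-1}$ to $v_t$. Take the one with nonzero shift exactly when $2^{t-1}$ occurs in the binary expansion of $\omega(u,v)$. Summing over $t$ gives the first identity.

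Choose a permutation $\pi$ of $U\times U$ that fixes the unlabeled pairs and in which the ordered pairs with any one label form a single cycle. Factor it as above. Put a token on each cell of $U'\times U_\ell$ and move the tokens in four stages:
\[U'\times U_\ell\ \arr{\pi_1}\ U'\times U_{\rm out}\ \arr{\pi_2}\ U'_{\rm out}\times U_{\rm out}\ \arr{\pi_3}\ U'_{\rm out}\times U_\ell\ \arr{\rm id}\ U'\times U_\ell.\]
In the first and third stages, the tokens of each row follow vertex-disjoint paths of the column network. In the second and fourth, the tokens of each column follow vertex-disjoint paths of the row network. The last two stages traverse the networks backwards. Different stages share cells only in the displayed blocks. So the walks of different tokens meet only at their starting and ending cells, and they avoid the columns $U_0,\dots,U_{\ell-1}$. Select the equation of every step of every walk. The walk that starts at $e$ ends at $\pi(e)$, and following the cycles of $\pi$ gives the second identity.

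For (b), put $f(u',v_t)=\delta\big(\rho_y(u,v)-(\omega(u,v)\bmod2^t)\big)$. At $t=\ell$ this is $\delta$ times the value of the label, or $0$ if there is none. So the two ends of each walk have the same value. Give that value to every cell of the walk, and set all remaining cells to $0$.
\end{proof}

\subsection{Choosing the Tight Inequalities}
The nodes of the instance are the rows, the columns, one \emph{link node} for each link, and the auxiliary nodes introduced below. We \emph{mark} some of the inequalities that define the polytope. To mark ``$p$ is far from $q$'' is to mark $X(p,q)\le1$. To mark ``$h$ is between $p$ and $q$'' is to mark $X(p,q)\le X(p,h)+X(h,q)$; this is vacuous if $h\in\{p,q\}$.

Let $g_0(X)\ge0$ be the sum of the slacks of the marked inequalities, each counted once. For $X$ in the polytope, we write $\approx$ for equality up to an error of $E^{O(1)}g_0(X)$.

\subsubsection{Copying a distance}
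A \emph{copy gadget} for ordered pairs $(p,q)$ and $(\tilde p,\tilde q)$ has two new nodes $A$ and $B$. Mark that $B$ is far from $q$, that $p$ is between $B$ and $q$, that $A$ is far from $p$, and that $B$ is between $A$ and $p$. Make the same four marks with $\tilde p,\tilde q$ in place of $p,q$. Up to an error $O(g_0)$,
\[X(p,q)=1-X(B,p)=X(A,B)=1-X(B,\tilde p)=X(\tilde p,\tilde q).\]

\subsubsection{Fixing a distance}
The marks below use $O(\log E)$ distinct constants, all multiples of $\delta$ in $(0,1/2]$. Let $\Theta$ contain $0$, $1$, and every midpoint met when these constants are located by repeated bisection of $[0,1]$. Then $|\Theta|=O(\log^2E)$. Create a \emph{ruler} with one node $\rul t$ for each $t\in\Theta$, and mark that $\rul0$ is far from $\rul1$.

Suppose $t$ arises as the midpoint of $[t^-,t^+]$. Mark that $\rul{t^-}$ is between $\rul0$ and $\rul t$, and that $\rul t$ is between $\rul0$ and $\rul{t^+}$. Add a copy gadget for $(\rul t,\rul{t^-})$ and $(\rul t,\rul{t^+})$. Then $X(\rul0,\rul t)$ is within $O(g_0)$ of the average of $X(\rul0,\rul{t^-})$ and $X(\rul0,\rul{t^+})$. Induction over the $O(\log E)$ levels of bisection shows that it is within $O(g_0\log E)$ of $t$.

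To \emph{pin} a pair $(p,q)$ to a constant $\theta$, add a copy gadget for $(p,q)$ and $(\rul0,\rul\theta)$. This gives $X(p,q)\approx\theta$.

\subsubsection{The remaining marks}
\begin{enumerate}
\item[(M1)] For all $i,j$, mark that $\mu_{i+j}$ is between $p_i$ and $q_j$.
\item[(M2)] For all $u,v\in U$, mark that $u'$ is far from $u$ and that $v$ is between $u'$ and $u$.
\item[(M3)] For each link $(b,\tilde b,\sigma)$ with link node $h$, pin $(b,h)$ to $1/4$ and $(\tilde b,h)$ to $1/4+\sigma$. For each row or column $a$ in which the equation of this link is selected, mark that $h$ is between $a$ and $b$, and also between $a$ and $\tilde b$.
\item[(M4)] Pin one pair $(u,v)$ labeled $y_1$ to $\delta(\omega(u,v)+1)$.
\end{enumerate}
A single link node thus serves all the equations selected for its link. The total number of nodes is $N_0=O(K\log K)=O(\sqrt E\log E)$. Each distance occurs in $O(N_0)$ inequalities, so $g_0$ has integer coefficients of absolute value $O(N_0)$.

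\subsection{Reading Off the Variables}
Let $X\in M_{N_0}$, and define a table by $f(a,b)=1-X(a,b)\ge0$. For a distance variable put $y_{uv}(X)=X(u,v)/\delta$. For every other variable, fix a pair $(u,v)$ that it labels and give it the value $f(u',v_\ell)/\delta$. The vector $y(X)$ is admissible.

By (M2), $f(u',v)\approx X(u,v)$ for all $u,v\in U$. For a selected equation, (M3) gives
\[X(a,b)\approx X(a,h)+\tfrac14,\qquad X(a,\tilde b)\approx X(a,h)+\tfrac14+\sigma,\]
so the equation holds up to $\approx$. The identities of Lemma~\ref{lem:table}(a) are sums of polynomially many such equations, so they too hold up to $\approx$. Recall that $\omega=0$ inside $V$. It follows that
\[X(u,v)\approx\delta\big(\omega(u,v)+y_i(X)\big)\qquad\text{whenever $uv$ has label $y_i$.}\]
Now (M1) and~\eqref{eq:square} give $\alpha_{ij}+\beta_{ij}\approx\zeta_{ij}$ at $y(X)$, and (M4) gives $y_1(X)\approx1$. Here we used $1/\delta=O(E)$. Summing over the equations yields
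\begin{equation}\label{eq:sound}
\res(y(X))\le E^Cg_0(X)
\end{equation}
for an absolute constant $C$.

\subsection{Realizing Every Solution}
Fix a solution $y$. We construct a metric in which all marked inequalities are tight, by joining several smaller metrics.

\begin{lemma}\label{lem:glue}
Partition a set of nodes into groups, and let each group carry a metric $X$ with values at most $1$. For $a,b$ in different groups let $f(a,b)=f(b,a)\in[0,1/2]$. Suppose that
\begin{equation}\label{eq:lip}
|f(a,b)-f(a,\tilde b)|\le X(b,\tilde b)
\end{equation}
whenever $b$ and $\tilde b$ lie in one group and $a$ lies in another. Then setting $X=1-f$ between groups gives a metric with values at most $1$.
\end{lemma}

\begin{proof}
A triangle that meets three groups has all its sides in $[1/2,1]$. For a triangle $a,b,\tilde b$ as in~\eqref{eq:lip}, two of the inequalities are~\eqref{eq:lip}. The third is $X(b,\tilde b)\le1\le X(a,b)+X(a,\tilde b)$.
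\end{proof}

Our groups are the columns with their link nodes, the rows with their link nodes, the ruler, and the pair $\{A,B\}$ of each copy gadget.

\subsubsection{Distances inside groups}
On the column group, form a graph with an edge of length $\delta\rho_y(u,v)\le1/4$ for each pair in $U$. For each link $(b,\tilde b,\sigma)$ with node $h$, add \emph{link edges} $bh$ and $\tilde bh$ of lengths $1/4$ and $1/4+\sigma\le1/2$. Let $X$ be the shortest path metric, truncated at $1$.

Every edge is a shortest path. For an edge inside $U$, paths within $U$ are handled by Lemma~\ref{lem:rho}, and any other path has length at least $1/2$. For a link edge at $h$, any other simple path starts with the second edge at $h$ and then joins $b$ and $\tilde b$ while avoiding $h$. These two ends are not both in $U$. So the path crosses another link node and has length at least $3/4$.

Treat the row group in the same way, with link edges only. On the ruler put $X(\rul t,\rul{t'})=|t-t'|$. Now (M1) and the marks inside the ruler are tight. The two pairs of each copy gadget have a common length $\theta\le1/2$, and we put $X(A,B)=\theta$.

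\subsubsection{Distances between the row and column groups}
On $\mathcal R\times\mathcal C$ let $f$ be the table of Lemma~\ref{lem:table}(b). For a row $a$ and the node $h$ of a column link $(b,\tilde b,\sigma)$, put
\[f(a,h)=\begin{cases}f(a,b)+1/4&\text{if the equation of this link is selected in row $a$,}\\0&\text{otherwise.}\end{cases}\]
Define $f$ in the same way between a column and the node of a row link. Between the node of a row link and the node of a column link put $f=1/4$.

All these values lie in $[0,1/2]$, so it suffices to check~\eqref{eq:lip} along edges. There are three cases.
\begin{itemize}
\item The edge lies inside $U$. If $a=u'\in U'$, then~\eqref{eq:lip} is a triangle inequality for $\rho_y$. For every other node $a$ of the row group, $f(a,\cdot)$ vanishes on $U$.
\item The edge is a link edge and $a$ is a row or column. If the equation of the link is selected in $a$, the difference equals the length of the edge. Otherwise it is at most $1/4$.
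\item The edge is a link edge and $a$ is a link node. One value is $1/4$ and the other lies in $[0,1/2]$, so the difference is at most $1/4$.
\end{itemize}
With $X=1-f$, the marks (M2) and the betweenness marks of (M3) are tight by construction.

\subsubsection{Distances to the copy gadgets}
Consider a gadget for $(p,q)$ and $(\tilde p,\tilde q)$ with common length $\theta$. Put $f(B,v)=\max\{\theta-X(p,v),0\}$ for $v$ in the group of $p$, and likewise for $\tilde p$. This is consistent: either $p=\tilde p$ or they lie in different groups, and neither lies in a gadget. Set every value of $f$ not yet defined to $0$.

The function $f(B,\cdot)$ is $1$-Lipschitz on each other group, and $|f(B,v)-f(A,v)|\le\theta=X(A,B)$. So~\eqref{eq:lip} holds. Moreover $X(B,q)=X(A,p)=1$ and $X(B,p)=1-\theta$, and the same holds for $\tilde p,\tilde q$. Hence the marks of the gadget are tight.

Lemma~\ref{lem:glue} now gives $X\in M_{N_0}$ with $g_0(X)=0$. By construction $y(X)=y$.

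\subsection{Removing Zero Weights}
Give each node $v$ a twin $\hat v$, so that $N=2N_0$, and put
\[g=g_0+\sum_{u<v}\eta_{uv}\big[X(u,v)-X(u,\hat v)-X(\hat u,v)+X(\hat u,\hat v)\big]+2N_0\sum_vX(v,\hat v).\]
The sums run over the original nodes. We choose $\eta_{uv}\in\{1,2\}$ so that the coefficient of $X(u,v)$ is nonzero. All coefficients are then nonzero integers of absolute value $O(N)$.

By the triangle inequality, each bracket has absolute value at most $2\min\{X(u,\hat u),X(v,\hat v)\}\le X(u,\hat u)+X(v,\hat v)$. Hence $g\ge g_0$ on $M_N$, and~\eqref{eq:sound} gives part (b) of Lemma~\ref{lem:core}. Placing each twin at distance zero from its original makes $g=g_0$, which gives part (c). This completes the proof of Lemma~\ref{lem:core}.\qed

\section{Correlation Clustering with Three Negative Edges}
The instances above have many negative edges, that is, pairs with $w^-_{uv}>0$. With at most two negative edges, \eqref{eq:cc} has an integral optimum. This follows from the reduction to multicut~\cite{defi} and Hu's two-commodity max-flow min-cut theorem~\cite{hu}. We show that three negative edges can express any polytope.

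\begin{theorem}\label{thm:three}
Let $P=\{z\in[0,1]^r:\mA z\le\vb\}$ have size $S$. In time $\tilde O(S)$ one can construct an integer $F$ and a correlation clustering instance with $O(S)$ nodes, three negative edges, and integer weights of total $O(S)$, with the following property. The value of~\eqref{eq:cc} equals $F$ if $P\neq\emptyset$ and exceeds $F$ otherwise. In the first case, the projection of the set of optimal solutions onto $r$ specified coordinates is $\frac14P$.
\end{theorem}

\begin{proof}
Take the addition system of Lemma~\ref{lem:add} with $n=0$ and $\vc=0$. We perform its additions with parallelograms, in the manner of von Staudt, using the directions
\[\vd_0=(1,1,1),\quad\vd_1=(-1,1,1),\quad\vd_2=(1,-1,1),\quad\vd_3=(1,1,-1).\]
The last three form a basis of $\mathbb R^3$, and $\vd_0=\vd_1+\vd_2+\vd_3$.

\emph{Construction.} Create terminals $s_\nu,t_\nu$ for $\nu=1,2,3$, and a node $o$. We list some \emph{arrows} $p\arr hq$, each with a type $h\in\{0,1,2,3\}$. Loops are allowed.
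\begin{itemize}
\item For each variable $y_j$, create a node $v_j$ and the arrow $o\arr0v_j$.
\item For each addition $y_i+y_j=y_k$, create nodes $a_1,a_2,b_1,b_2$. Put $a_0=o$, $a_3=v_i$, $b_0=v_j$ and $b_3=v_k$. For $h=1,2,3$ add the arrows $a_{h-1}\arr ha_h$, $b_{h-1}\arr hb_h$ and $a_h\arr0b_h$.
\item Create nodes $c_1,\dots,c_4$ and the arrows
\[o\arr2c_1\arr3t_1\arr1v_1,\qquad o\arr1c_2\arr2c_3\arr3v_1,\qquad s_1\arr2c_4\arr3o,\qquad s_1\arr0c_2.\]
\end{itemize}
For each arrow $p\arr hq$ and each $\nu$, form the walk $s_\nu,p,q,t_\nu$ if coordinate $\nu$ of $\vd_h$ is $1$, and the walk $s_\nu,q,p,t_\nu$ otherwise. Let $F$ be the number of walks. For distinct $u,v$, let $w^+_{uv}$ be the number of times the walks traverse $uv$. Give the three pairs $s_\nu t_\nu$ the negative weight $F+1$.

Each walk has length at least $X(s_\nu,t_\nu)$. Therefore $\cost(X)\ge F$, with equality exactly when all $X(s_\nu,t_\nu)=1$ and every walk has length $1$.

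\emph{From a metric to a solution.} Suppose $\cost(X)=F$, and put $\psi(v)=(X(s_\nu,v))_{\nu=1}^3$. Every walk is a shortest path, so each arrow $p\arr hq$ satisfies
\[\psi(q)-\psi(p)=X(p,q)\,\vd_h.\]
Set $y_j=4X(o,v_j)\ge0$. In the gadget of an addition, compare the two routes from $a_{h-1}$ to $b_h$. Since $\vd_0$ and $\vd_h$ are independent, $X(a_h,b_h)=X(a_{h-1},b_{h-1})$. Hence $\psi(v_k)-\psi(v_i)=\psi(v_j)-\psi(o)$, which says that $y_i+y_j=y_k$.

Next let $\lambda=X(o,v_1)$. The expansion of $\vd_0$ in the basis is unique, so all six arrows in the two displayed routes from $o$ to $v_1$ have length $\lambda$. In particular $X(o,c_2)=\lambda$. Comparing the route $s_1,c_4,o,c_2$ with the arrow $s_1\arr0c_2$ shows that its arrows also have length $\lambda$. Thus
\[\psi(t_1)-\psi(s_1)=2\lambda(\vd_2+\vd_3)=(4\lambda,0,0).\]
The first coordinate is $X(s_1,t_1)=1$, so $y_1=1$. Therefore $y$ is a solution, and its part $z$ lies in $P$.

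\emph{From a solution to a metric.} Given a solution $y$, we place the nodes in $\mathbb R^3$ and let $X$ be their $\ell_\infty$ distance. With $\ve_\nu$ the unit vectors, put
\begin{gather*}
o=0,\qquad t_\nu=-s_\nu=\tfrac12\ve_\nu,\qquad v_j=\tfrac14y_j\vd_0,\\
a_h=\tfrac14y_i(\vd_1+\dots+\vd_h),\qquad b_h=a_h+\tfrac14y_j\vd_0,\\
c_1=\tfrac14\vd_2,\qquad c_2=\tfrac14\vd_1,\qquad c_3=\tfrac12\ve_3,\qquad c_4=-\tfrac14\vd_3.
\end{gather*}
For each arrow $p\arr hq$, the vector $q-p$ is a nonnegative multiple of $\vd_h$. The convex set
\[Z=\{p\in\mathbb R^3:|p_\nu|+|p_{\nu'}|\le\tfrac12\text{ for all }\nu\ne\nu'\}\]
contains $0$, $\pm\frac14\vd_h$ and $\pm\frac12\ve_\nu$. Since $\vd_1+\vd_2=2\ve_3$ and $y_i+y_j=y_k\le1$, it contains every node. So $X\le1$. For $p\in Z$ we have $\|p-s_\nu\|_\infty=\frac12+p_\nu$ and $\|p-t_\nu\|_\infty=\frac12-p_\nu$. Hence every walk has length $1$, and $\cost(X)=F$. Finally $X(o,v_j)=y_j/4$.
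\end{proof}

Optimizing a linear program amounts to solving its primal-dual system, which can be scaled as in Section~\ref{sec:other}. So Theorem~\ref{thm:three} reduces all of linear programming to these instances in nearly linear time. It also has a consequence for flows.

\begin{corollary}
Deciding whether a system of linear inequalities is feasible reduces in nearly linear time to computing the maximum total value of a three-commodity flow in an undirected graph.
\end{corollary}

\begin{proof}
Use the capacities $w^+$ and the terminal pairs $s_\nu t_\nu$. By LP duality, the maximum flow value is the minimum of $\sum w^+_{uv}X_{uv}$ over $X\in M_N$ with all $X(s_\nu,t_\nu)=1$. By the proof above, this equals $F$ exactly when $P\ne\emptyset$.
\end{proof}

\section{Tight Guarantees for the Quadratic Regularization}\label{sec:reg}
Consider a complete instance, and let $w_e$ be the nonzero weight of the pair $e$. Put $m_e=X_e$ for a positive edge and $m_e=1-X_e$ for a negative edge, so that $\cost(X)=\sum w_em_e$. For $\gamma>0$, the method of~\cite{vgws} computes
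\begin{equation}\label{eq:qp}
\hat X=\operatorname*{argmin}_{X\in M_N}\ \cost(X)+\frac1\gamma Q(X),\qquad Q(X)=\sum_ew_em_e^2.
\end{equation}
Their formulation uses $|m_e|$ and omits the bounds $X_e\le1$. This gives the same minimizer, because truncating a metric at $1$ can only lower that objective. Let $X^*$ be optimal for~\eqref{eq:cc}. Theorem~3 of~\cite{vgws} states that $\cost(\hat X)\le(1+1/\gamma)\cost(X^*)$.

\subsection{The Approximation Ratio}
\begin{theorem}\label{thm:ratio}
For every $\gamma>0$,
\[\cost(\hat X)\le\Big(1+\frac1{2\gamma}\Big)\cost(X^*),\]
and no smaller factor holds for all complete instances.
\end{theorem}

\begin{proof}
First-order optimality gives $\sum w_e(1+2\hat m_e/\gamma)(m_e^*-\hat m_e)\ge0$. Therefore
\[\cost(\hat X)-\cost(X^*)\le\frac2\gamma\sum_ew_e\hat m_e(m^*_e-\hat m_e)\le\frac1{2\gamma}\sum_ew_e(m_e^*)^2\le\frac{\cost(X^*)}{2\gamma}.\]

For tightness, take a cycle with one negative edge of weight $1$ and $k\ge2$ positive edges of weight $W=1+1/\gamma$. The values $m_e$ on the cycle sum to at least $1$. Conversely, any nonnegative values with sum $1$ are realized by points on a line. So $\cost(X^*)=1$. By strict convexity, \eqref{eq:qp} puts some value $a$ on the negative edge and $(1-a)/k$ on each positive edge. Differentiating gives $2a-1=2W(1-a)/k$. As $k\to\infty$ we get $a\to1/2$, and
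\[\cost(\hat X)=a+W(1-a)\to1+\frac1{2\gamma}.\]
To make the instance complete, fix $k$ and give all other pairs a negative weight $\varepsilon\to0$. The value of~\eqref{eq:cc} tends to $1$. Every limit point of the regularized solutions minimizes the regularized objective of the cycle, so the ratio tends to that of the cycle.
\end{proof}

\subsection{The Threshold for Exact Recovery}
Let $\gamma_0\ge0$ be the least number such that $\hat X$ is optimal for~\eqref{eq:cc} whenever $\gamma>\gamma_0$. No bound on $\gamma_0$ is given in~\cite{vgws}. Lemma~\ref{lem:core} determines its worst case for polynomially bounded weights, up to logarithmic factors in the exponent.

\begin{theorem}\label{thm:threshold}
Every complete instance on $N$ nodes with integer weights has $\gamma_0\le2\cdot3^{\binom N2}\sum_ew_e$. For infinitely many $N$, some complete instance with integer weights $O(N)$ has $\gamma_0\ge2^{\Omega(N^2/\log^2N)}$.
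\end{theorem}

\begin{proof}
By Cramer's rule and Hadamard's inequality, the coordinates of a vertex of $M_N$ have a common denominator at most $3^{\binom N2/2}$. So the cost of a non-optimal vertex exceeds the optimum by at least $3^{-\binom N2}$. Choose $X^*$ to minimize $Q$ among the optimal solutions, and let $Y$ be a vertex. The derivative of $Q$ at $X^*$ along $Y-X^*$ is nonnegative if $Y$ is optimal, and is at least $-2\sum w_e$ in any case. For $\gamma$ above the stated bound, the objective of~\eqref{eq:qp} thus has nonnegative derivative toward every vertex. Hence $\hat X=X^*$.

For the lower bound, apply Lemma~\ref{lem:core} with $n=0$ and $E=2T+1$ to the bounded system
\[y_1=1,\qquad a_0+b_0=y_1,\qquad a_i+a_i=a_{i-1},\quad b_i+b_i=b_{i-1}\quad(1\le i\le T).\]
Consider the two instances with objectives $\Phi_a=2g+\delta a_T(X)$ and $\Phi_b=2g+\delta b_T(X)$. Each differs from $2g$ by $\pm1$ in one coefficient. So both are complete, have weights $O(N)$, and have the same signs as $2g$. Let $Q$ be the quadratic term of the instance $2g$. The quadratic terms of the two instances are $Q\pm m_e^2$, where $e$ is the pair that carries $a_T$ or $b_T$ respectively. The minimizers of $\Phi_a$ have $g=0$ and $a_0=0$. Those of $\Phi_b$ have $g=0$ and $a_0=1$.

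Suppose $\gamma$ exceeds the thresholds of both instances. Let $X^a$ and $X^b$ be their regularized solutions, and let $\bar X$ be the midpoint. Moving from $X^a$ to $\bar X$ raises $\Phi_a$ by $\delta2^{-T-1}$ and changes the extra term $m_e^2$ by at most $\delta2^{-T}$. The optimality of $X^a$ in~\eqref{eq:qp} gives
\[Q(X^a)-Q(\bar X)\le(\gamma+2)\,\delta2^{-T-1},\]
and the same holds for $X^b$. The weights in $Q$ are at least $2$, and the distance that carries $a_0$ differs by $\delta$ between $X^a$ and $X^b$. Adding the two inequalities therefore gives
\[\delta^2\le\frac12\sum_ew_e(X_e^a-X_e^b)^2=Q(X^a)+Q(X^b)-2Q(\bar X)\le(\gamma+2)\,\delta2^{-T}.\]
So one of the instances has $\gamma_0\ge\delta2^T-2$. Finally $\delta\ge T^{-O(1)}$ and $\sqrt T\le N=O(\sqrt T\log T)$, so $T=\Omega(N^2/\log^2N)$.
\end{proof}

\section{Discussion and Open Problems}
An exact solver for the correlation clustering relaxation that runs in time $\tilde O(N^a)$ on polynomially bounded weights, with $a\ge2$, would solve every metric-constrained LP in time $\tilde O(S^{a/2})$. This includes every ordinary linear program of size $S$. Our reductions concern exact solutions and, in Corollary~\ref{cor:mn}, solutions of high accuracy. They add a large constant to the objective, so they do not transfer constant-factor approximations.

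Two questions remain open. The logarithm in Theorem~\ref{thm:main} comes from subtracting the offsets and from routing, and we do not know whether it is needed. We also do not know whether $\tilde O(\sqrt S)$ nodes suffice when all weights must equal one.

\begin{thebibliography}{99}
\bibitem{alw} A. Abboud, K. Lewi and R. Williams. Losing weight by gaining edges. \emph{ESA}, 2014.
\bibitem{bbc} N. Bansal, A. Blum and S. Chawla. Correlation clustering. \emph{Machine Learning} 56, 2004.
\bibitem{benes} V. E. Bene\v{s}. \emph{Mathematical Theory of Connecting Networks and Telephone Traffic}. Academic Press, 1965.
\bibitem{bdst} J. Brickell, I. S. Dhillon, S. Sra and J. A. Tropp. The metric nearness problem. \emph{SIAM J. Matrix Anal. Appl.} 30, 2008.
\bibitem{cgw} M. Charikar, V. Guruswami and A. Wirth. Clustering with qualitative information. \emph{J. Comput. System Sci.} 71, 2005.
\bibitem{do} J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. \emph{SIAM J. Optim.} 17, 2006.
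\bibitem{defi} E. D. Demaine, D. Emanuel, A. Fiat and N. Immorlica. Correlation clustering in general weighted graphs. \emph{Theoret. Comput. Sci.} 361, 2006.
\bibitem{dl} M. Deza and M. Laurent. \emph{Geometry of Cuts and Metrics}. Springer, 1997.
\bibitem{dkz} M. Ding, R. Kyng and P. Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. arXiv:2201.11587, 2022.
\bibitem{gn} A. Gonz\'alez-Sanz and M. Nutz. Quantitative convergence of quadratically regularized linear programs. arXiv:2408.04088, 2024.
\bibitem{hu} T. C. Hu. Multi-commodity network flows. \emph{Oper. Res.} 11, 1963.
\bibitem{itai} A. Itai. Two-commodity flow. \emph{J. ACM} 25, 1978.
\bibitem{leighton} F. T. Leighton. \emph{Introduction to Parallel Algorithms and Architectures}. Morgan Kaufmann, 1992.
\bibitem{lom} M. V. Lomonosov. Combinatorial approaches to multiflow problems. \emph{Discrete Appl. Math.} 11, 1985.
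\bibitem{man} O. L. Mangasarian. Normal solutions of linear programs. \emph{Math. Programming Study} 22, 1984.
\bibitem{pw1} D. Pr\r{u}\v{s}a and T. Werner. Universality of the local marginal polytope. \emph{CVPR}, 2013.
\bibitem{pw2} D. Pr\r{u}\v{s}a and T. Werner. Solving LP relaxations of some NP-hard problems is as hard as solving any linear program. \emph{SIAM J. Optim.} 29, 2019.
\bibitem{rvg} C. Ruggles, N. Veldt and D. F. Gleich. A parallel projection method for metric constrained optimization. arXiv:1901.10084, 2019.
\bibitem{sg} R. Sonthalia and A. C. Gilbert. Project and Forget: solving large-scale metric constrained problems. arXiv:2005.03853, 2020.
\bibitem{tjw} P. Tang, B. Jiang and C. Wang. An efficient algorithm for the $\ell_p$ norm based metric nearness problem. arXiv:2211.01245, 2022.
\bibitem{vgws} N. Veldt, D. F. Gleich, A. Wirth and J. Saunderson. A projection method for metric-constrained optimization. arXiv:1806.01678, 2018.
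\end{thebibliography}

\appendix
\section{Lemmas on Addition Systems}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:add}]
Introduce $y_0$ with $y_0+y_0=y_0$. For each coordinate $\xi_j$ introduce a complement with $\xi_j+\bar\xi_j=y_1$. The average $a$ of two variables $p,q$ is computed with new variables $h,h',a$ and the additions
\[h+h=p,\qquad h'+h'=q,\qquad h+h'=a.\]

Given variables $p_i$ and positive integers $a_i$ with $\sum a_i\le2^J$, we compute $2^{-J}\sum a_ip_i$ as follows. Give $y_0$ the coefficient $2^J-\sum a_i$, and split every coefficient into powers of two. While more than one term remains, the least exponent $l$ occurs an even number of times, because the coefficients sum to $2^J$. Replace two terms $2^lp$ and $2^lq$ by $2^{l+1}$ times their average. The number of averages is at most $J$ plus the total number of digits of the $a_i$.

Rewrite each row of $\mA\xi\le\vb$ with positive coefficients on both sides, treating its constant as a multiple of $y_1$. Let $2^J$ be the least power of two that is at least the sum of these coefficients. Then $J$ is at most the number of digits in the row. Compute variables $p$ and $p'$ equal to $2^{-J}$ times the left and right sides, and add $p+e=p'$ with a new variable $e$.

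In the objective, replace $c_j\xi_j$ by $|c_j|\bar\xi_j$ whenever $c_j<0$, which changes it by a constant. Compute its scaled value $\tau_0$ in the same way, taking $\tau_0=y_0$ if $\vc=0$. The system so far is bounded, has $O(S)$ additions, and satisfies (a) and (b) with $\tau_0$ in place of $\tau$.

Let it have $m$ variables and residual $\res_0$. Suppose it has solutions, and let $\tau_0^*$ be the minimum of $\tau_0$ over them. Count each equation as two inequalities. By LP duality and Carath\'eodory's theorem, the gradient of $\tau_0$ is a nonnegative combination of linearly independent inward normals of constraints that are tight at an optimum. These normals are integer vectors of norm at most $3$. By Cramer's rule and Hadamard's inequality, the multipliers are at most $3^m\le2^T$, where $T=2m$. An admissible $y$ can violate only the equations, so
\[\tau_0\ge\tau_0^*-2^T\res_0(y).\]
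Append the additions $\tau_i+\tau_i=\tau_{i-1}$ for $1\le i\le T$, and put $\tau=\tau_T$. Boundedness, (a) and (b) are preserved. The quantity $|\tau-2^{-T}\tau_0|$ is at most the sum of the residuals of the new additions. Hence $\tau\ge2^{-T}\tau_0^*-\res(y)$, which is (c).
\end{proof}

\begin{lemma}\label{lem:mn}
For the metric nearness program of Section~\ref{sec:mn}, Lemma~\ref{lem:add} holds with $\kappa=\Theta(1/\sum w_{ij})$ and $\kappa'=0$, and in addition every admissible $y$ satisfies $\tau\ge\kappa D(x)-\res(y)$.
\end{lemma}

\begin{proof}
Use the same construction up to $\tau_0$, and let $y$ be admissible. Each average is in error by at most the sum of its three residuals, and averaging does not amplify earlier errors. So every computed variable is within $\res_0(y)$ of the convex combination it represents. Also $y_0\le\res_0(y)$ and $|y_1-1|\le\res_0(y)$.

The rows~\eqref{eq:mnrows} have $J\le L+2$, and their slack variables are nonnegative. Hence $z_{ij}\ge|x_{ij}-d_{ij}|-O(\res_0(y))$. The objective is scaled by a factor $\kappa_0$ with $\frac12<\kappa_0\sum w_{ij}\le1$. Therefore
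\[\tau_0\ge\kappa_0D(x)-2^T\res_0(y)\]
for an absolute integer constant $T$. Append only $T$ halvings, and put $\kappa=2^{-T}\kappa_0$. This gives the stated inequality. It implies (c), because $x$ is a metric and $\tau^*=\kappa\min D$.
\end{proof}

\end{document}
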